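\documentclass{amsart}
\usepackage{amssymb,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem*{theorem*}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\W}{\mathrm{W}}
\newcommand{\SW}{\mathrm{SW}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\up}{\uparrow}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\av}{av}
\DeclareMathOperator{\dist}{dist}
\newcommand{\step}[2]{\smallskip\noindent--- \textit{Step #1}: #2.\ }

\begin{document}

\title[Iteration complexity of sliced Wasserstein descent]{A critical learning rate and a curse of dimensionality for sliced Wasserstein descent}
\author{Claude}
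\date{Autonomous unpublished manuscript}
\subjclass[2020]{49Q22, 90C15, 62G30}

\begin{abstract}
The Sliced Wasserstein (SW) distance is used as a loss in high dimension because it can be estimated at a dimension-free rate. We show that minimising it by constant-step Stochastic Gradient Descent can nevertheless take a time exponential in the dimension $d$. For two independent random clouds of $n$ points and learning rates $\alpha\leq n/2$, we compute a critical value $\alpha_n\sim n/(2\log\log n)$. Below it, the iterates become correlated with the target after $\frac{d\log d}{2\lambda}+O(d)$ steps, with an explicit $\lambda$. Above it, they stay almost orthogonal to the target for $e^{cd}$ steps. For all large $n$, the same threshold decides whether the target is recovered in polynomial time with probability bounded away from zero. The classical step $\alpha=n/2$, which matches each slice exactly, lies in the exponential phase if and only if $n\geq5$. The exponential lower bound also covers Iterative Distribution Transfer, and it persists with far more points than dimensions: we prove it for samples of a mixture of sufficiently many well-separated Gaussians.
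\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Optimal Transport (OT) compares two probability measures through the cheapest way of moving one onto the other. Its best known instance, the 2-Wasserstein distance $\W_2$, is hard to use in high dimension, since estimating it requires exponentially many samples. The Sliced Wasserstein (SW) distance \cite{rabin} only involves the projections $P_\theta:x\mapsto\theta^Tx$, for which OT reduces to sorting:
$$\SW_2^2(\mu,\nu):=\E_\theta\left[\W_2^2(P_\theta\#\mu,P_\theta\#\nu)\right],\qquad\theta\text{ uniform on }\mathbb{S}^{d-1}.$$
Its estimation rate does not depend on $d$ \cite{nadjahi}, which is one of the main reasons for its success in imaging and generative modelling.

A loss has to be minimised as well as estimated. The basic problem, isolated by Tanguy, Flamary and Delon \cite{tfd}, is to minimise $\mathcal{E}:Y\mapsto\SW_2^2(\gamma_Y,\gamma_Z)$, where $\gamma_Y$ and $\gamma_Z$ are the uniform measures on two clouds $Y,Z\in\R^{n\times d}$. A step of Stochastic Gradient Descent (SGD) with learning rate $\alpha$ draws a direction, sorts both projected clouds, and moves each point by a fraction $\eta=2\alpha/n$ of its one-dimensional displacement. The choice $\eta=1$ is known as slice matching. Applying it along a whole random orthonormal basis gives the Iterative Distribution Transfer (IDT) of Piti\'e, Kokaram and Dahyot \cite{pitie}.

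The theory of these algorithms is mostly qualitative. It is shown in \cite{tfd} that SGD approaches the Clarke critical points of $\mathcal{E}$, in a weak sense, as the step tends to zero. Li and Moosm\"uller \cite{li} prove a conditional convergence result for densities, and Cozzi and Santambrogio \cite{cozzi} prove the convergence of the SW flow to a Gaussian target. Critical points and their stability are studied in \cite{vauthier,second,spurious}. Thurin, Boyer and Nadjahi \cite{thurin} obtain convergence rates for decreasing steps between Gaussian measures. The only lower bound on the number of iterations that we know of is linear in $d$, and is due to Draxler et al.\ \cite{draxler} for Gaussianisation.

It has thus remained unclear whether the dimension-free statistics of SW come with a reasonable optimisation cost. The experiments of \cite[Section 5.2]{tfd} give this question a precise form. Between two random clouds, the $\W_2$ error of constant-step SGD stays on a plateau and then drops abruptly, after a number of iterations which the authors tentatively fit by $d^{1.25}$.

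In this paper, we show that the length of the plateau is not a power of $d$. It is of order $d\log d$ below an explicit critical learning rate, and at least exponential above it. In Section~\ref{sec:gram}, we reduce the schemes to a recursion on Gram matrices. Section~\ref{sec:threshold} proves the phase transition, and Section~\ref{sec:recovery} follows the iterates from the end of the plateau to the global optimum. In Section~\ref{sec:large}, we prove the exponential bound for large clouds. Three technical proofs are postponed to the Appendix.

Studying high-dimensional SGD through Gram matrices goes back to Saad and Solla \cite{saad}, and was developed rigorously by Ben Arous, Gheissari and Jagannath \cite{bgj1,bgj2}, see also \cite{collins}. The time scale $d\log d$, and the fact that the step size can change the stability of a fixed point, are known for single-index models \cite{bgj1,arnaboldi,rangriz}. For $n=2$ our problem is real phase retrieval, for which Tan and Vershynin \cite{tan} proved an $O(d\log d)$ bound with small steps. What is specific to the present work is the analysis of the sorting map for every $n$, and a stability argument which is uniform in the number of points.

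\subsection*{Overview of Main Results}

Let $m_1\leq\dots\leq m_n$ be the expected order statistics of $n$ independent standard Gaussians, and set
\begin{equation}\label{eq:etan}
\rho_n:=\frac{1}{n-1}\sum_{j=1}^nm_j^2,\qquad
\eta_n:=\frac{2n\rho_n^2}{(n-1)^2-n(n-2)\rho_n^2}.
\end{equation}
The critical learning rate is $\alpha_n=n\eta_n/2$. The following summaries concern a fixed step $\eta\in(0,1]$ and $d\to\infty$.

\begin{theorem*}[Theorem~\ref{thm:transition}: phase transition]
Consider two independent random clouds of $n$ points. If $\eta>\eta_n$, then SGD stays on the plateau for at least $e^{cd}$ iterations, whatever the size of its orthonormal batches. If $\eta<\eta_n$, then single-direction SGD leaves the plateau after $\frac{d\log d}{2\lambda}+O(d)$ iterations.
\end{theorem*}

\begin{theorem*}[Theorem~\ref{thm:recovery}: exact recovery]
Let $\eta<\eta_n$, with $n\leq4$ or $n$ large enough. With probability bounded away from zero, single-direction SGD converges to the target, and reaches any fixed accuracy after $\frac{d\log d}{2\lambda}+O(d)$ iterations. For the finitely many other values of $n$, this holds when $\eta\leq c_0\eta_n$.
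\end{theorem*}

We will see that $\eta_n<1$ if and only if $n\geq5$. Slice matching can therefore fit four random points in $O(d\log d)$ iterations, while slice matching and IDT both need exponentially many iterations to fit five.

\begin{theorem*}[Theorem~\ref{thm:large}: large clouds]
Suppose that the target is made of $k\geq k_0(\eta)$ tight equidistant clusters of equal mass. For any number of points between a constant and $e^{cd}$, the iterates miss all the clusters during $e^{cd}$ iterations.
\end{theorem*}

\subsection*{Notations}
\begin{itemize}
\item $Y=(y_1,\dots,y_n)^T\in\R^{n\times d}$ is a cloud, $\bar y$ is its mean and $\gamma_Y=\frac1n\sum_i\delta_{y_i}$
\item $|\cdot|$: Euclidean or Frobenius norm; $|\cdot|_\infty$: largest absolute entry
\item $V=\{x\in\R^n:\sum_ix_i=0\}$ and $N=n-1=\dim V$
\item $v^\up=(v_{(1)},\dots,v_{(n)})$: increasing rearrangement of $v$
\item $v^u$: rearrangement of $v$ in the order of $u$, ties being broken by index
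\item $\phi,\Phi$: standard Gaussian density and distribution function; $g\sim\mathcal{N}(0,I_d)$
\item A variable $X$ is $K$-sub-Gaussian if $\E e^{X^2/K^2}\leq2$
\item $c,C$: positive constants, independent of $d$, which may change from line to line; $a\asymp a'$ means $ca\leq a'\leq Ca$
\end{itemize}

\section{Sliced Descent Schemes and their Gram Matrices}\label{sec:gram}

\subsection{The schemes and the random model}

With $u=Y\theta$ and $v=Z\theta$, the gradient of $Y\mapsto\W_2^2(P_\theta\#\gamma_Y,P_\theta\#\gamma_Z)$ is almost everywhere $\frac2n(u-v^u)\theta^T$. We fix $\eta=2\alpha/n\in(0,1]$ and let
$$w(u,v):=(1-\eta)u+\eta v^u.$$
Given a batch size $b\in\{1,\dots,d\}$, we draw at each step a fresh uniformly random orthonormal family $(\theta_1,\dots,\theta_b)$, and set
\begin{equation}\label{eq:scheme}
Y^{(t+1)}=Y^{(t)}+\sum_{\ell=1}^b\left(w(Y^{(t)}\theta_\ell,Z\theta_\ell)-Y^{(t)}\theta_\ell\right)\theta_\ell^T.
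\end{equation}
For $b=1$ this is \cite[Algorithm 2]{tfd} on $\mathcal{E}$ without additive noise, and for $b=d$, $\eta=1$ it is IDT. We write $h:=b/d$.

\begin{assumption}\label{ass}
The entries of $\sqrt d\,Y^{(0)}$ are i.i.d., with a fixed sub-Gaussian law of variance $q_0>0$. The entries of $\sqrt d\,Z$ are i.i.d., with a fixed sub-Gaussian law of variance $1$. The two clouds are independent.
\end{assumption}

This includes the uniform initialisation and the Gaussian target of \cite{tfd}. The scheme commutes with dilations, so our $\W_2^2$ is their normalised error $\frac1d\W_2^2$.

Translations do not affect the sorting. Hence the centred clouds also obey \eqref{eq:scheme}, while $\bar y-\bar z$ is multiplied at each step by $I-\eta\sum_\ell\theta_\ell\theta_\ell^T$. The squared distance $\W_2^2$ is the sum of $|\bar y-\bar z|^2$ and of its value for the centred clouds. Unless stated otherwise, \emph{the clouds are centred in all the proofs}.

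\subsection{The Gram recursion}

Let $E$ be a fixed matrix with $d$ columns, which will be $Z$ until Section~\ref{sec:large}. We follow the pair $X=(Q,M):=(YY^T,YE^T)$. Writing $u_\ell=Y\theta_\ell$ and $w_\ell=w(Y\theta_\ell,Z\theta_\ell)$, orthonormality shows that one step adds to $X$ the quantity
$$\sum_{\ell=1}^b\left(w_\ell w_\ell^T-u_\ell u_\ell^T,\ (w_\ell-u_\ell)(E\theta_\ell)^T\right).$$
Each entry has the form $\sum_\ell f(\theta_\ell)$, with $f$ positively homogeneous of degree 2. Since $\E f(\theta_\ell)=\E f(g)/d$, we obtain the exact recursion
\begin{equation}\label{eq:gram}
X_{t+1}=(1-h)X_t+h\,G(Y^{(t)})+\zeta_{t+1},\qquad G(Y):=\left(\E[ww^T],\ \E[w(Eg)^T]\right),
\end{equation}
where $w=w(Yg,Zg)$ and $(\zeta_t)$ is a martingale difference sequence.

To control the noise for every batch size, we use an inequality of Barthe, Cordero-Erausquin, Ledoux and Maurey \cite[Proposition 11]{bclm}: for non-negative measurable functions on the sphere,
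\begin{equation}\label{eq:bl}
\E\prod_{\ell=1}^bf_\ell(\theta_\ell)\leq\prod_{\ell=1}^b\left(\E f_\ell(\theta_\ell)^2\right)^{1/2}.
\end{equation}
It is stated there for the columns of a uniform element of $SO(d)$. Changing the sign of one column extends it to $O(d)$.

\begin{lemma}[Concentration of the noise]\label{lem:noise}
Let $\sigma$ be a stopping time. Suppose that for $Y=Y^{(t)}$ and $t<\sigma$, the coordinates of $Yg$, $w$ and $Eg$ are $K$-sub-Gaussian as functions of $g$. For any finite sequence of deterministic weights $|a_j|\leq1$, each entry of $\sum_{j\leq\sigma}a_j\zeta_j$ exceeds $\delta$ in absolute value with probability at most
$$2\exp\left(-c\min\left(\frac{d^2\delta^2}{b\sum_ja_j^2},\ d\delta\right)\right),$$
where $c>0$ only depends on $K$.
\end{lemma}

\begin{proof}
With $f$ as above, $f(g)$ is sub-exponential, and $d\,f(g/|g|)$ is its conditional expectation given $g/|g|$. By Jensen's inequality, $\E\exp(\tau(d\,f(\theta_1)-\E f(g)))\leq e^{C\tau^2}$ for $|\tau|\leq c$. By \eqref{eq:bl}, on $\{t<\sigma\}$ each entry of $d\,\zeta_{t+1}$ has a conditional Laplace transform bounded by $e^{2Cb\tau^2}$ for $|\tau|\leq c/2$. We multiply these bounds and apply Chernoff's method.
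\end{proof}

\subsection{Unaligned states and a trapping lemma}

The plateau will correspond to the \emph{unaligned states} $X=(qI,0)$, on which $G$ acts through a scalar map
$$G_\rho(q):=(1-\eta)^2q+2\eta(1-\eta)\rho\sqrt q+\eta^2,\qquad\rho\in(0,1).$$
Its fixed point is $q_*=s_*^2$, where $s_*=s_*(\rho)\in(\rho,1]$ is the positive root of
\begin{equation}\label{eq:sstar}
2s(s-\rho)=\eta(1-2\rho s+s^2).
\end{equation}
For $\beta>\rho$, it follows that
\begin{equation}\label{eq:psi}
\beta-s_*\ \text{ has the sign of }\ \psi(\beta,\rho)-\eta,\qquad\psi(\beta,\rho):=\frac{2\beta(\beta-\rho)}{1-2\rho\beta+\beta^2}.
\end{equation}
We also record the identity
\begin{equation}\label{eq:psi2}
\frac1{\psi(\beta,\rho)}-1=\frac{1-\beta^2}{2\beta(\beta-\rho)}.
\end{equation}

Let $J$ be the segment between $q_0$ and $q_*$, and let $q_{t+1}:=(1-h)q_t+hG_\rho(q_t)$. The map $G_\rho$ is concave and non-decreasing with $G_\rho(0)=\eta^2$, so its chords through $q_*$ have slopes in $[0,1-\eta^2]$. Thus $q_t\in J$ and
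\begin{equation}\label{eq:qt}
|q_t-q_*|\leq(1-h\eta^2)^t|q_0-q_*|.
\end{equation}
Both of our exponential lower bounds follow from the next lemma.

\begin{lemma}[Trapping]\label{lem:trap}
Let $K\geq1$ and $\kappa,r_0\in(0,1)$. There exist $c,C>0$, which only depend on $K,\kappa,r_0,\rho,\eta,q_0$, with the following property. Let $0<\delta\leq r_0/C$, and let $\|\cdot\|$ be a norm with $K^{-1}|\cdot|_\infty\leq\|\cdot\|\leq K|\cdot|_\infty$. Suppose that for all $r\in[\delta,r_0]$, all $q\in J$ and all centred $Y$ with $\|X-(qI,0)\|\leq r$,
\begin{itemize}
\item[i)] the coordinates of $Yg$, $w$ and $Eg$ are $K$-sub-Gaussian;
\item[ii)] $\|G(Y)-(G_\rho(q)I,0)\|$ is at most $Kr$, and at most $\kappa r$ if $|q-q_*|\leq r_0$.
\end{itemize}
If $\|X_0-(q_0I,0)\|\leq\delta$, then $\|X_t-(q_tI,0)\|\leq C\delta$ for all $t\leq T$, with probability at least $1-2n_XTe^{-c\delta^2d}$, where $n_X$ is the number of entries of $X$.
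\end{lemma}

\begin{proof}
Let $\sigma$ be the first time at which $\|X_t-(q_tI,0)\|>r_0$, and let $\Xi_t:=\sum_{j\leq t\wedge\sigma}(1-h)^{t-j}\zeta_j$. The squared weights sum to at most $d/b$. By Lemma~\ref{lem:noise} and a union bound, $\|\Xi_t\|\leq\delta$ for all $t\leq T$ with the announced probability.

On this event, let $e_t:=\|X_t-\Xi_t-(q_tI,0)\|$. As long as $e_j+\delta\leq r_0$ for all $j\leq t$, we have $t<\sigma$, and \eqref{eq:gram} together with ii) gives
$$e_{t+1}\leq(1-h)e_t+hK(e_t+\delta).$$
By \eqref{eq:qt}, $K$ can be replaced by $\kappa$ from a time $t_0\leq C'/h$ onwards. Until $t_0$, we have $e_t+\delta\leq2\delta e^{KC'}$. After $t_0$, we have $e_{t+1}\leq\max(e_t,\kappa\delta/(1-\kappa))$. By induction, $e_t+\delta\leq C\delta\leq r_0$ for all $t\leq T$.
\end{proof}

\section{The Critical Learning Rate}\label{sec:threshold}

\subsection{Statement of the phase transition}

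In this section and the next one, $n\geq2$ is fixed and $\rho:=\rho_n$. We define
$$\beta_n:=\frac{n\rho_n}{n-1},\qquad\lambda:=\eta\left(\frac{\beta_n}{s_*(\rho_n)}-1\right).$$
One checks that $\eta_n=\psi(\beta_n,\rho_n)$, so $\lambda$ has the sign of $\eta_n-\eta$. When $\lambda>0$, we set $t_d:=d\log d/(2\lambda)$. The end of the plateau is the time
$$T_\varepsilon:=\inf\Big\{t:\ \max_{i,j}\big|\langle y_i^{(t)}-\bar y^{(t)},z_j-\bar z\rangle\big|>\varepsilon\Big\}.$$

\begin{theorem}[Phase transition]\label{thm:transition}
Let $n\geq2$ and $\eta\in(0,1]$, let Assumption~\ref{ass} hold, and let $\varepsilon>0$ be small enough.
\begin{itemize}
\item[i)] If $\eta>\eta_n$, there exists $c>0$ such that for $d$ large enough and any batch size $b$, with probability at least $1-e^{-cd}$,
$$T_\varepsilon>e^{cd}\qquad\text{and}\qquad\min_{t\leq e^{cd}}\W_2^2(\gamma_{Y^{(t)}},\gamma_Z)\geq1-\frac1n-3\varepsilon.$$
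\item[ii)] If $\eta<\eta_n$ and $b=1$, then $\displaystyle\lim_{K\to\infty}\limsup_{d\to\infty}\ \P\left(|T_\varepsilon-t_d|>Kd\right)=0$.
\end{itemize}
\end{theorem}

Note that $1-1/n$ is asymptotically the error made by placing every point at $\bar z$. The following lemma, proved in Appendix~\ref{app:order}, locates the threshold. Its last item is needed for the stability analysis.

\begin{lemma}[Gaussian order statistics]\label{lem:order}\
\begin{itemize}
\item[i)] We have $\frac3\pi\frac n{n+1}\leq\rho_n<1$. Moreover, $\eta_n>1$ for $n\leq4$ and $\eta_n<1$ for $n\geq5$.
\item[ii)] As $n\to\infty$, $n(1-\rho_n)\sim\log\log n$ and $\eta_n\sim1/\log\log n$.
\item[iii)] Let $\xi\sim\mathcal{N}(0,I_n)$ and $\vartheta_n:=\E[(\xi_1^3-3\xi_1)(m^\xi)_1]$. For $n\geq3$,
$$-\frac{N\rho_n}{2n}\leq\vartheta_n\leq-\frac{N\rho_n}{n^2}.$$
\end{itemize}
\end{lemma}

The classical values of the $m_j$ give the following approximations.
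\begin{center}
\begin{tabular}{c|cccccc}
$n$&2&3&4&5&10&20\\\hline
$\eta_n$&1.62&1.25&1.09&0.99&0.81&0.70
\end{tabular}
\end{center}
The experiment of \cite{tfd} with $n=20$, $\alpha=10$ and varying dimension has $\eta=1$, so it lies in the exponential phase. Our constant $c$ is not explicit, and we make no claim about the dimension at which this becomes visible.

\subsection{Linearisation at the unaligned states}

We take $E=Z$, and view $Q$, $M$ and $R:=ZZ^T$ as operators on $V$. They form the covariance of the Gaussian pair $(Yg,Zg)$, so that $G(Y)=\mathsf{G}(Q,M,R)$ for a map $\mathsf{G}=(\mathsf{G}_Q,\mathsf{G}_M)$ which does not depend on $d$. Although $w$ is discontinuous, $\mathsf{G}$ is smooth wherever this covariance is positive definite, since we may differentiate the Gaussian density.

\begin{prop}[Spectrum at the unaligned states]\label{prop:lin}
Let $q=s^2>0$. Then $\mathsf{G}(qI,0,I)=(G_\rho(q)I,0)$. At this point, $\partial_M\mathsf{G}_Q$, $\partial_Q\mathsf{G}_M$ and $\partial_R\mathsf{G}_M$ vanish, and
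$$\partial_M\mathsf{G}_M=\left(1-\eta+\eta\beta_n/s\right)\mathrm{Id}.$$
The operator $\partial_Q\mathsf{G}_Q$ is symmetric, and for $q=q_*$ its eigenvalues lie in $[0,1)$.
\end{prop}

\begin{proof}
At this point $u=sx$, where $x$ and $v$ are independent standard Gaussian vectors of $V$, and $\E x^\up=m$. We use two facts repeatedly. An operator on $V$ which commutes with all permutations is scalar. If $f$ is positively homogeneous of degree 1, then $\E[f(x)|x|^2]=n\,\E f(x)$.

\step1{Symmetries}
For permutation matrices $P,P'$, replacing $(Q,M,R)$ by $(PQP^T,PMP'^T,P'RP'^T)$ changes $\mathsf{G}$ into $(P\mathsf{G}_QP^T,P\mathsf{G}_MP'^T)$. The average of all permutations is zero on $V$. Averaging over $P$ or over $P'$ thus shows that $\mathsf{G}_M$ and the three cross derivatives vanish. Conditionally on the order of $x$, the vectors $x$ and $v^x$ are i.i.d.\ with mean $m^x$. Hence $\E[v^x(v^x)^T]=I$ and $\E[v^xx^T]=\rho I$, which gives $\mathsf{G}_Q=G_\rho(q)I$.

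\step2{The derivative in $M$}
The logarithmic derivative of the density in a direction $M'$ is $x^TM'v/s$, so $\partial_M\mathsf{G}_M[M']=\E[wx^TM'vv^T]/s$. The formula follows from
$$\E[v^xx^T\mid v]=\frac{\langle v^\up,m\rangle}{N}I,\qquad\E\left[\langle v^\up,m\rangle vv^T\right]=\frac nN|m|^2I.$$

\step3{The derivative in $Q$}
Under conjugation by permutations, the symmetric operators on $V$ split orthogonally as $\R I\oplus\mathcal{W}_1\oplus\mathcal{W}_2$. Here $\mathcal{W}_1$ consists of the compressions to $V$ of traceless diagonal matrices, and $\mathcal{W}_2$ of the symmetric matrices with zero diagonal and zero row sums. For $n\geq3$ their dimensions are $N$ and $n(n-3)/2$, and both vanish for $n=2$. The non-zero summands are the absolutely irreducible representations indexed by the distinct partitions $(n)$, $(n-1,1)$ and $(n-2,2)$. By Schur's lemma, $\partial_Q\mathsf{G}_Q$ is scalar on each of them.

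On $\R I$ the eigenvalue is $G_\rho'(q)$, and $G_\rho'(q_*)\in[0,1)$. For $H\in\mathcal{W}_i$ with $|H|=1$, it is
\begin{equation}\label{eq:eig}
\frac1{2q}\E[w^THw\ x^THx]=(1-\eta)^2+\frac{2\eta(1-\eta)}sa_i+\frac{\eta^2}qa_i',
\end{equation}
where
$$a_i:=\tfrac12\E[x^THm^x\ x^THx],\qquad a_i':=\tfrac12\E\left[\E[x^THx\mid\text{order of }x]^2\right].$$
Since $\E(x^THx)^2=2$ and $x^THx$ is not a function of the order of $x$, we have $0\leq a_i'<1$. At $q=q_*$, the right side of \eqref{eq:eig} would equal $1$ for $(a_i,a_i')=(\rho,1)$. It remains to prove that $0\leq a_i\leq\rho$.

\step4{Bounding $a_1$ and $a_2$}
For $e\in V$, the compression of $\mathrm{diag}(e)$ has squared norm $\frac{n-2}n|e|^2$. By exchangeability,
$$\frac{2(n-2)}na_1=\frac1N\left(n\,\E[x_1^3(m^x)_1]-\frac1n\E[|x|^2\langle x,m^x\rangle]\right)=\frac nN\vartheta_n+\frac{2n-3}n\rho.$$
For the last equality we wrote $\xi=x+\bar\xi\one$ with $\bar\xi\sim\mathcal{N}(0,1/n)$ independent of $x$, which gives $\vartheta_n=\E[x_1^3(m^x)_1]-3N^2\rho/n^2$. Lemma~\ref{lem:order} iii) now reads $\frac34\rho\leq a_1\leq\rho$. Summing the definition of $a_i$ over an orthonormal basis of $\mathcal{W}_1\oplus\mathcal{W}_2$ yields
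$$Na_1+\frac{n(n-3)}2a_2=\frac12\Big(1-\frac1N\Big)\E[|x|^2\langle x,m^x\rangle]=\frac{n(n-2)}2\rho.$$
For $n\geq4$ we have $\frac n2\rho\leq Na_1\leq\frac{n(n-2)}2\rho$, hence $0\leq a_2\leq\rho$.
\end{proof}

\begin{remark}
The trap is not a spurious local minimum. On the unaligned states, $d\,\mathcal{E}=\frac Nn(s^2-2\rho s+1)$, which is only stationary at $s=\rho$. There the overlap $M$ is unstable, since $\beta_n>\rho$. The randomness of the slices inflates the cloud from the scale $\rho$ to the scale $s_*$, and the instability disappears once $s_*>\beta_n$.
\end{remark}

\subsection{The exponential phase}

\begin{proof}[Proof of Theorem~\ref{thm:transition} i)]
Since $s_*>\beta_n$, Proposition~\ref{prop:lin} shows that the derivative of $\mathsf{G}$ in $(Q,M)$ at $(q_*I,0,I)$ is a strict contraction for the Frobenius norm. Moreover $|w|\leq|u|+|v|$. By Taylor's formula, there are $K,\kappa,r_0$ such that, for every small $\delta$, the hypotheses i) and ii) of Lemma~\ref{lem:trap} hold as soon as $|R-I|\leq\delta^2$.

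We fix $\delta$ small compared to $r_0$ and $\varepsilon$. By Bernstein's inequality, $(Q_0,M_0,R)$ is within $\delta^2$ of $(q_0I,0,I)$ with probability at least $1-e^{-cd}$. Lemma~\ref{lem:trap} then gives the bound on $T_\varepsilon$. For $t<T_\varepsilon$, expanding the cost of any matching gives $\W_2^2(\gamma_{Y^{(t)}},\gamma_Z)\geq\frac1n\tr R-2\varepsilon$.
\end{proof}

\subsection{The escape time}\label{sec:escape}

\begin{proof}[Proof of Theorem~\ref{thm:transition} ii)]
Let $\Sigma_t:=(Q_t,M_t,R)$ and $\mathsf{F}(Q,M,R):=(\mathsf{G}_Q-Q,\mathsf{G}_M-M,0)$. For $b=1$, \eqref{eq:gram} becomes $\Sigma_{t+1}=\Sigma_t+\mathsf{F}(\Sigma_t)/d+\zeta_{t+1}$.

\step1{The propagator}
Let $\Delta_t:=\Sigma_t-(q_tI,0,I)$, and let $L_t$ be the derivative of $\mathsf{F}$ at $(q_tI,0,I)$. Then
$$\Delta_{t+1}=(\mathrm{Id}+L_t/d)\Delta_t+\mathcal{R}_t(\Delta_t)/d+\zeta_{t+1},$$
where $\mathcal{R}_t(0)=0$ and, on a ball of fixed radius $r_0$,
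\begin{equation}\label{eq:rem}
|\mathcal{R}_t(\Delta)-\mathcal{R}_t(\Delta')|\leq C(|\Delta|+|\Delta'|)|\Delta-\Delta'|.
\end{equation}
We only consider times $t\leq2t_d$. By \eqref{eq:qt},
$$\Gamma_t:=d^{-1/2}\prod_{j<t}\left(1+\frac\eta d\Big(\frac{\beta_n}{\sqrt{q_j}}-1\Big)\right)\asymp e^{\lambda(t-t_d)/d}.$$
Let $U_{t,j}$ be the propagator of the linear recursion from time $j$ to time $t$. By Proposition~\ref{prop:lin}, it multiplies the component $M$ by $\Gamma_t/\Gamma_j$. It is uniformly bounded on the components $(Q,R)$, because $R$ is constant and the $Q$-block of $L_t$ is uniformly negative definite for $t\geq Cd$. In particular,
\begin{equation}\label{eq:sums}
\|U_{t,j}\|\leq C\frac{\Gamma_t}{\Gamma_j},\qquad\frac1d\sum_{j<t}\Gamma_j\leq C\Gamma_t,\qquad\frac1d\sum_{j<t}\frac1{\Gamma_j}\leq C\sqrt d.
\end{equation}

\step2{The linear part}
Let $\sigma$ be the first time at which $|\Delta_t|>r_0$, let $\zeta^M$ be the second component of $\zeta$, and set
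$$\Lambda_t:=U_{t,0}\Delta_0+\sum_{j\leq t\wedge\sigma}U_{t,j}\zeta_j,\qquad\widehat M:=\frac{M_0}{\Gamma_0}+\sum_{j\leq2t_d\wedge\sigma}\frac{\zeta_j^M}{\Gamma_j}.$$
The difference $\Lambda_t-(0,\Gamma_t\widehat M,0)$ consists of a term bounded by $C|\Delta_0|=O_\P(d^{-1/2})$, and of $O(d\log d)$ noise terms with bounded deterministic weights. Let $\epsilon_d:=d^{-2/5}$. By Lemma~\ref{lem:noise} and a union bound, with probability tending to one,
\begin{equation}\label{eq:linear}
|\Lambda_t-(0,\Gamma_t\widehat M,0)|\leq\epsilon_d\qquad\text{for all }t\leq2t_d.
\end{equation}

\step3{The non-linear part}
Let $\nu_t:=\Gamma_t(|\widehat M|+d^{-1/5})$, and let $c_1\leq r_0/2$ be a small constant. We claim that on the event \eqref{eq:linear}, for $d$ large,
\begin{equation}\label{eq:boot}
|\Delta_t-(0,\Gamma_t\widehat M,0)|\leq\nu_t/2+\epsilon_d\qquad\text{as long as }\max_{j\leq t}\nu_j\leq c_1.
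\end{equation}
If this holds before time $t$, then $t\leq\sigma$. By \eqref{eq:rem} and \eqref{eq:sums},
$$|\Delta_t-\Lambda_t|\leq\frac Cd\sum_{j<t}\frac{\Gamma_t}{\Gamma_j}(\nu_j^2+\epsilon_d^2)\leq C\nu_t^2+C\Gamma_td^{-3/10}\leq C(c_1+d^{-1/10})\nu_t,$$
which closes the induction.

\step4{The law of $\widehat M$}
We reveal the $d$ columns of $(Y^{(0)},Z)$ one by one, and then the directions. This writes $\widehat M$ as a sum of martingale differences, with $\E|\widehat M|^2\leq C$ and with fourth moments summing to $O(1/d)$. The first $d$ terms are i.i.d., with total covariance $q_0\mathrm{Id}$. By homogeneity, the conditional covariance of $d\,\zeta_{t+1}$ is a continuous function of $\Sigma_t$, up to an error $O(1/d)$.

For fixed $K$, \eqref{eq:boot} shows that $\max_{t\leq Kd}|\Delta_t|\to0$ in probability, and the times $t>Kd$ contribute $O(e^{-2\lambda K})$ to the covariance. Moreover $q_{\lfloor\tau d\rfloor}$ and $\sqrt d\,\Gamma_{\lfloor\tau d\rfloor}$ converge locally uniformly in $\tau$, as Euler schemes. Hence the predictable covariation of $\widehat M$ has a deterministic limit, which is at least $q_0\mathrm{Id}$. By the martingale central limit theorem \cite[Corollary 3.1]{hall}, $\widehat M$ converges in law to a non-degenerate Gaussian operator on $V$.

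\step5{Conclusion}
By Step 4, $\log|\widehat M|$ is bounded in probability. Thus $\nu_t$ first reaches any fixed level at a time $t_d+O_\P(d)$. By \eqref{eq:boot}, with probability tending to one, $\nu_t/3-\epsilon_d\leq|M_t|\leq2\nu_t+\epsilon_d$ until $\nu_t$ exceeds $c_1$. Since $|M|_\infty\leq|M|\leq n|M|_\infty$, the result follows for $\varepsilon<c_1/(4n)$.
\end{proof}

\section{Exact Recovery below the Critical Learning Rate}\label{sec:recovery}

Leaving the plateau does not by itself imply convergence. We now show that, with probability bounded from below, the iterates follow a path which leads to the global optimum.

\begin{theorem}[Exact recovery]\label{thm:recovery}
There exist absolute constants $n_0$ and $c_0\in(0,1)$ with the following property. Let $b=1$ and $\eta\in(0,1]$, let Assumption~\ref{ass} hold, and suppose that
\begin{equation}\label{eq:cases}
n\leq4,\qquad\text{or}\qquad n\geq n_0\text{ and }\eta<\eta_n,\qquad\text{or}\qquad\eta\leq c_0\eta_n.
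\end{equation}
Then there exist $c,C>0$ such that for $d$ large enough, with probability at least $c$,
$$\W_2^2(\gamma_{Y^{(t)}},\gamma_Z)\leq Ce^{-c(t-t_d)/d}\qquad\text{for all }t\geq t_d+Cd.$$
\end{theorem}

\subsection{The flow of symmetric states}

We call \emph{symmetric} the states $(s^2I,srI,I)$ with $s>0$ and $r\in(0,1)$. By permutation equivariance, $\mathsf{F}$ is tangent to this family. At such a state $u=sx$ and $v=rx+\sqrt{1-r^2}\,x'$, where $x,x'$ are independent standard Gaussian vectors of $V$. Let
$$A(r):=\frac1N\E\langle x^\up,v^\up\rangle=\sum_{k\geq0}A_kr^k.$$
The Hermite expansion of the sorting map gives $A_k\geq0$, with $A(0)=\rho$ and $A(1)=1$. This map is Lipschitz, and its derivative is the sorting permutation. By Gaussian interpolation,
\begin{equation}\label{eq:fix}
NA'(r)=f(r)-1,
\end{equation}
where $f(r)$ is the expected number of indices which have the same rank in $x$ and in $v$. In particular $A'(0)=0$ and $A'(1)=1$. An integration by parts in $x'$ gives $\E\langle v^x,x'\rangle=\sqrt{1-r^2}\,(f(r)-1)$. Therefore
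$$\frac1N\E\langle v^x,v\rangle=r\beta(r),\qquad\beta(r):=A(r)+(1-r^2)\frac{A'(r)}r,$$
and $\beta(0)=\beta_n$ by Proposition~\ref{prop:lin}. With $q=s^2$ and $\mu=sr$, the flow $\dot\Sigma=\mathsf{F}(\Sigma)$ reads $\dot q=G_{A(r)}(q)-q$ and $\dot\mu=\eta(r\beta(r)-\mu)$. It follows that
\begin{equation}\label{eq:rdot}
\dot r=\frac{\eta r}{2s}\,\Psi(r,s),\qquad\Psi(r,s):=2(\beta(r)-A(r))-\eta\Big(s+\frac1s-2A(r)\Big).
\end{equation}
The next proposition, proved in Appendix~\ref{app:barrier}, rules out any symmetric equilibrium between the plateau and the optimum.

\begin{prop}[Absence of a barrier]\label{prop:barrier}
For suitable $n_0$ and $c_0$, and for $\eta\in(0,1]$, condition \eqref{eq:cases} implies that $\eta<\psi(\beta(r),A(r))$ for all $r\in[0,1)$.
\end{prop}

\begin{lemma}\label{lem:flow}
Under \eqref{eq:cases}, the flow started at a symmetric state remains symmetric and converges to $(I,I,I)$.
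\end{lemma}

\begin{proof}
The full covariance $\mathbf{S}$ of $(u,v)$ satisfies $\dot{\mathbf{S}}\succeq-\mathbf{S}$, so it stays positive definite. Moreover $s$ stays bounded, because $G_{A(r)}(q)\leq((1-\eta)s+\eta)^2$, and $r$ stays positive by \eqref{eq:rdot}.

Suppose that $\underline r:=\liminf r<1$, and let $\underline s:=s_*(A(\underline r))$. Since $G_\rho$ is non-decreasing in $\rho$, the equation for $q$ gives $\underline s\leq\liminf s\leq\limsup s\leq1$. The function $\Psi(\underline r,\cdot)$ is increasing on $(0,1]$. By \eqref{eq:sstar}, $\Psi(\underline r,\underline s)=2(\beta(\underline r)-\underline s)$, which is positive by Proposition~\ref{prop:barrier} and \eqref{eq:psi}. At large times we thus have $\dot r\geq cr$ whenever $r$ lies in a fixed neighbourhood of $\underline r$. This contradicts the definition of $\underline r$. Hence $r\to1$, and then $s\to1$.
\end{proof}

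\subsection{From the plateau to the optimum}

\begin{proof}[Proof of Theorem~\ref{thm:recovery}]
We keep the notations of Section~\ref{sec:escape}.

\step1{Local convergence}
Suppose that $|R-I|\leq1/2$, and let $e:=|Y-Z|$. By \eqref{eq:gram}, the expectation of $e^2$ after one step is $(1-1/d)e^2+\E|w-v|^2/d$, where $u=Yg$ and $v=Zg$. We write
$$w-v=(1-\eta)(u-v)+\eta(v^u-v).$$
The last vector satisfies $|v^u-v|\leq2|u-v|$. It vanishes unless $\min_{i\neq j}|v_i-v_j|\leq2|u-v|$, which has probability at most $C\sqrt e$. By H\"older's inequality, $\E|w-v|^2\leq(1-\eta+Ce^{1/8})^2e^2$.

Hence there is $e_0>0$ such that $(1-c/d)^{-t}|Y^{(t)}-Z|^2$ is a supermartingale until $|Y^{(t)}-Z|$ exceeds $e_0$. If the scheme is started with $e\leq e_0/2$, the maximal inequality shows that $|Y^{(t)}-Z|^2\leq e_0^2(1-c/d)^t$ for all $t$, with probability at least $3/4$.

\step2{Leaving the plateau near a symmetric state}
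Let $\delta\in(0,1/10)$. Since the limit law of $\widehat M$ has full support, the event that \eqref{eq:linear} holds and $|\widehat M-I|\leq\delta$ has probability bounded from below. We work on this event. Let $t_1=t_d+O(d)$ be the deterministic time at which $\Gamma_t$ first exceeds $c_2:=c_1/(2\sqrt N)$. Then \eqref{eq:boot} holds up to $t_1$.

The maps $U_{t,j}$ and $\mathcal{R}_t$ preserve the plane $\mathcal{S}:=\R I\times\R I\times\{0\}$. By \eqref{eq:rem}, $p_t:=\dist(\Delta_t,\mathcal{S})$ satisfies
$$p_t\leq\delta\Gamma_t+\epsilon_d+\frac Cd\sum_{j<t}\frac{\Gamma_t}{\Gamma_j}|\Delta_j|\,p_j.$$
If $p_j\leq2\delta\Gamma_j+\epsilon_d$ for all $j<t$, the last term is at most
$$C\Gamma_t(\delta c_1+\epsilon_d\log d+d^{-3/10}),$$
which is at most $\delta\Gamma_t$ for $c_1$ small and $d$ large. By induction, $p_{t_1}\leq3\delta c_2$. Furthermore, \eqref{eq:boot} gives $\tr M_{t_1}/N\geq c_2/4$.

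With probability bounded from below, $\Sigma_{t_1}$ is thus within $3\delta c_2$ of the set $\mathcal{K}$ of symmetric states which lie within $2c_1$ of $(q_*I,0,I)$ and satisfy $\mu\geq c_2/4$. This compact set does not depend on $\delta$.

\step3{Wrapping up}
Note that $|Y-Z|^2=\tr(Q-2M+R)$. By Lemma~\ref{lem:flow}, the flow started at a point of $\mathcal{K}$ makes this quantity smaller than $e_0^2/8$ after a finite time $\tau$, along a path near which $\mathsf{F}$ is smooth. By Gr\"onwall's lemma and Lemma~\ref{lem:noise}, the scheme started in a small neighbourhood of this point satisfies $|Y-Z|\leq e_0/2$ after $\lfloor\tau d\rfloor$ steps, with probability tending to one. We cover $\mathcal{K}$ by finitely many such neighbourhoods, and choose $\delta$ so that they also cover its $3\delta c_2$-neighbourhood. Steps 1 and 2 and the Markov property prove the result for the centred clouds.

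For the means, $(1-\eta(2-\eta)/d)^{-t}|\bar y^{(t)}-\bar z|^2$ is a non-negative martingale with bounded expectation. It stays below a large constant with probability arbitrarily close to one.
\end{proof}

\section{An Exponential Lower Bound for Large Clouds}\label{sec:large}

In applications $n$ is often much larger than $d$, and one could hope that using many points removes the plateau. We show that it does not. Let $e_1,\dots,e_k\in\R^d$ be unit vectors forming a regular simplex centred at the origin, and let $E:=(e_1,\dots,e_k)^T$.

\begin{theorem}[Clustered targets]\label{thm:large}
For every $\eta\in(0,1]$, there exists $k_0$ with the following property. For all $k\geq k_0$, all $\varrho,\varepsilon>0$ and any law of $Y^{(0)}$ as in Assumption~\ref{ass}, there exist $\delta_0,c>0$ such that, if $d$ is large enough and the deterministic target $Z\in\R^{n\times d}$ satisfies
$$1/\delta_0\leq n\leq e^{cd},\qquad\max_i|z_i|\leq\varrho,\qquad\W_2(\gamma_Z,\gamma_E)\leq\delta_0,$$
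then for any batch size $b$, with probability at least $1-e^{-cd}$, for all $t\leq e^{cd}$,
$$\max_{i,j}|\langle y_i^{(t)}-\bar y^{(t)},e_j\rangle|\leq\varepsilon\qquad\text{and}\qquad\W_2(\gamma_{Y^{(t)}},\gamma_Z)\geq1-\varepsilon.$$
\end{theorem}

For a small constant $\varsigma$, the hypotheses hold with high probability when $Z$ is a large i.i.d.\ sample of the mixture $\frac1k\sum_j\mathcal{N}(e_j,\varsigma^2I_d/d)$. In this section, constants depend on neither $n$ nor $d$. Centring $Z$ preserves the hypotheses, up to doubling $\varrho$.

\subsection{Decoupling the points}

We now view $Q$ as an $n\times n$ matrix, and write $M_a$ for the rows of $M=YE^T$. With $\bar q:=\tr Q/n$, we use the norm
$$\|(Q,M)\|:=\max\Big(|\bar q|,\ \max_a|Q_{aa}-\bar q|,\ \max_{a\neq a'}|Q_{aa'}|,\ \max_a|M_a|\Big).$$
It is equivalent to $|\cdot|_\infty$, with constants which only depend on $k$.

Near an unaligned state, the empirical law of $u=Yg$ is close to $\mathcal{N}(0,\bar q)$. This suggests replacing the rank of $u_a$ by $n\Phi(u_a/\sqrt{\bar q})$. With $v^0:=Eg$, let
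$$T_a^0:=v^0_{(\lceil k\Phi(u_a/\sqrt{\bar q})\rceil)},\qquad w_a^0:=(1-\eta)u_a+\eta T_a^0,$$
and let $G^0(Y)$ be defined as in \eqref{eq:gram}, with $w^0$ in place of $w$. At distance $r$ from an unaligned state, the relative ranks fluctuate by an amount of order $r$, which could destroy a contraction. The following proposition, proved in Appendix~\ref{app:decoupling}, shows that these fluctuations cancel at first order.

\begin{prop}[Decoupling]\label{prop:decoupling}
Let $J\subset(0,\infty)$ be compact. There exist $r_0,K,C>0$ and $p\geq3$ with the following property. Let $Y,Z$ be centred, with $\max_i|z_i|\leq2\varrho$ and $\|X-(qI,0)\|\leq r\leq r_0$ for some $q\in J$. If $1/n$ and $\W_2(\gamma_Z,\gamma_E)$ are at most $r^p$, then the coordinates of $w$ are $K$-sub-Gaussian, and
$$|G(Y)-G^0(Y)|_\infty\leq Cr^{11/10}.$$
\end{prop}

\subsection{Stability of the plateau}

\begin{proof}[Proof of Theorem~\ref{thm:large}]
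Let $x\sim\mathcal{N}(0,1)$ be independent of $v^0$, let $T:=v^0_{(\lceil k\Phi(x)\rceil)}$, and let $\hat\rho:=\E[Tx]$. The variable $T$ is a uniformly chosen coordinate of $v^0$, so it is standard Gaussian.

\step1{Large $k$}
Berthet and Fort \cite[Theorem 1]{berthet} proved that the empirical measure $\hat\gamma_k$ of $k$ standard Gaussians $\xi_1,\dots,\xi_k$ satisfies
\begin{equation}\label{eq:bf}
\E\,\W_2^2(\hat\gamma_k,\mathcal{N}(0,1))\sim\frac{\log\log k}k.
\end{equation}
The vector $v^0$ has the law of $\sqrt{k/(k-1)}\,(\xi-\bar\xi\one)$, so $T$ is within $O(k^{-1/2})$ of $\xi_{(\lceil k\Phi(x)\rceil)}$ in $L^2$. Central sample quantiles have mean squared error $O(1/k)$. Hence
\begin{equation}\label{eq:Tx}
2(1-\hat\rho)=\E(T-x)^2\sim\frac{\log\log k}k,\qquad\E\left[(T-x)^2\one_{|x|\leq2}\right]=O(1/k).
\end{equation}
With $\hat\beta:=k\hat\rho/(k-1)$, we get $\psi(\hat\beta,\hat\rho)\sim2/\log\log k$, which is less than $\eta$ for $k$ large. Next, $\E T^2=\E x^2$ and $\E T^4=\E x^4$ imply
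$$\E[T(x^3-3x)]=-\frac14\E\left[(T-x)^2\left(2x^2+(x+T)^2-6\right)\right].$$
The last factor is at least $2$ for $|x|>2$, and at least $-6$ everywhere. By \eqref{eq:Tx}, the right side is negative for $k$ large. Since $T-x\to0$ in every $L^p$, we can choose $k_0$ such that for $k\geq k_0$,
\begin{equation}\label{eq:largek}
\hat\beta<s_*(\hat\rho),\qquad0\leq\E[T(x^3-x)]\leq2\hat\rho,\qquad0\leq\E[(T^2-1)(x^2-1)]<2.
\end{equation}
The last upper bound is the strict Cauchy--Schwarz inequality.

\step2{Linearisation of $G^0$}
Let $\|X-(qI,0)\|\leq r$ with $q\in J$, and let $s:=\sqrt{\bar q}$. Each entry of $G^0(Y)$ is a smooth function, independent of $n$ and $d$, of $\bar q$ and of the covariance of some triple $(u_a,u_{a'},v^0)$. We expand it at $Q_{aa}=Q_{a'a'}=\bar q$, $Q_{aa'}=0$, $M_a=M_{a'}=0$, by differentiating the Gaussian density.

At this point $w_a^0$ is a copy of $\hat w:=(1-\eta)sx+\eta T$. It satisfies $\E[\hat w\mid v^0]=0$, and it is invariant under permutations of $v^0$. These two properties cancel all the cross terms, and leave
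\begin{align*}
\E(w_a^0)^2&=G_{\hat\rho}(\bar q)+\kappa_1(Q_{aa}-\bar q)+O(r^2),\\
\E[w_a^0w_{a'}^0]&=\kappa_2Q_{aa'}+O(r^2),\qquad\E[w_a^0v^0]=\kappa_3M_a+O(r^2),
\end{align*}
where
\begin{align*}
\kappa_1&=(1-\eta)^2+\frac{\eta(1-\eta)}s\E[T(x^3-x)]+\frac{\eta^2}{2\bar q}\E[(T^2-1)(x^2-1)],\\
\kappa_2&=\frac1{\bar q}\E\left[\E[\hat wx\mid v^0]^2\right],\qquad\kappa_3=1-\eta+\frac{\eta\hat\beta}s.
\end{align*}
The value of $\kappa_3$ follows from the homogeneity of $\E[Tx\mid v^0]$, as in Step 2 of Proposition~\ref{prop:lin}.

At $\bar q=q_*$, \eqref{eq:largek} gives $\kappa_1,\kappa_3\in[0,1)$. We also have $0\leq\kappa_2<\E\hat w^2/q_*=1$, because $\hat w$ is not a linear function of $x$ given $v^0$. Finally, $G_{\hat\rho}'(q_*)\in[0,1)$.

\step3{Wrapping up}
These four multipliers control the four terms of the norm $\|\cdot\|$. By Proposition~\ref{prop:decoupling}, there are $K,\kappa,r_0$ such that, for every small $\delta$, the hypotheses i) and ii) of Lemma~\ref{lem:trap} hold with $\rho=\hat\rho$ as soon as $\delta_0\leq\delta^p$.

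We fix $\delta$ small compared to $r_0$ and $\varepsilon$, and then take $\delta_0$ small enough. By Bernstein's inequality and a union bound over pairs of points, $\|X_0-(q_0I,0)\|\leq\delta$ with probability at least $1-Cn^2e^{-c'd}$. Lemma~\ref{lem:trap} then bounds $|M_t|_\infty$ by $C\delta$ for all $t\leq e^{cd}$, provided that $n\leq e^{cd}$ and $c$ is small. Lastly, $\W_2^2(\gamma_{Y^{(t)}},\gamma_E)\geq1-2|M_t|_\infty$, and we conclude by the triangle inequality.
\end{proof}

\section{Conclusion and Outlook}

The dimension-free statistics of the SW distance do not carry over to its minimisation with a constant step. The plateau observed in \cite{tfd} lasts $\frac{d\log d}{2\lambda}+O(d)$ iterations below the critical step $\eta_n$, and at least $e^{cd}$ iterations above it. Since $\eta_n\to0$, no fixed value of $\eta$ is safe for all cloud sizes. Orthonormal batches do not remove the obstruction, and it also occurs with very large clouds.

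Our positive results are less complete than the negative ones. Exact recovery is proved with probability bounded away from zero, not with probability tending to one, which would require a description of all the attractors of $\mathsf{F}$. For $5\leq n<n_0$ and $c_0\eta_n<\eta<\eta_n$, we prove that the iterates leave the plateau but not that they can reach the target. The missing ingredient there is the one-variable inequality of Proposition~\ref{prop:barrier}.

Our lower bounds concern constant steps and uniformly drawn directions. Decreasing steps, adaptive directions, and unclustered targets with $n$ comparable to $d$ remain to be understood.

\appendix
\section{}

\subsection{Proof of Lemma~\ref{lem:order}}\label{app:order}

\step1{A Legendre expansion}
Let $U_{(1)}\leq\dots\leq U_{(n)}$ be uniform order statistics. Let $\mathcal{D}$ be the self-adjoint operator on $L^2(0,1)$ defined by
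$$\langle f_1,\mathcal{D}f_2\rangle=\frac1n\sum_j\E f_1(U_{(j)})\,\E f_2(U_{(j)}).$$
Equivalently, $\mathcal{D}f(t)=\E f(U_{(1+B)})$ with an independent $B\sim\mathrm{Bin}(n-1,t)$. This is the Bernstein--Durrmeyer operator, whose spectrum is classical \cite{derriennic}. Indeed, $\E U_{(j)}^k=\prod_{i=1}^k\frac{j+i-1}{n+i}$ shows that $\mathcal{D}t^k=\ell_kt^k+(\text{lower degree})$, with
$$\ell_k:=\prod_{i=1}^k\frac{(n-i)_+}{n+i}.$$
The Legendre polynomials are thus eigenfunctions of $\mathcal{D}$, with the non-increasing eigenvalues $\ell_k$.

Let $c_k$ and $c_k'$ be the coefficients of $P\circ\Phi^{-1}$ in the orthonormal Legendre basis, for $P(x)=x$ and $P(x)=x^3-3x$ respectively. They vanish for even $k$. Gaussian integration by parts gives $c_1=\sqrt{3/\pi}$ and $c_1'=-c_1/2$. Moreover,
$$\sum_kc_k^2=1,\qquad\sum_kc_kc_k'=0,\qquad\frac{N\rho_n}n=\sum_k\ell_kc_k^2,\qquad\vartheta_n=\sum_k\ell_kc_kc_k'.$$

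We claim that $c_k,c_k'\geq0$ for $k\geq3$. The $k$-th derivative of $P\circ\Phi^{-1}$ is $(P_k/\phi^k)\circ\Phi^{-1}$, where $P_0=P$ and $P_{k+1}=P_k'+kxP_k$. In our two cases, $P_2=x$ and $P_2=3x^3+3x$. For odd $k\geq3$, $P_k$ is therefore an even polynomial with non-negative coefficients. By Rodrigues' formula, the $k$-th Legendre coefficient of $f=P\circ\Phi^{-1}$ is a positive multiple of $\int_0^1f^{(k)}(t)\,t^k(1-t)^k\dd t\geq0$. The boundary terms vanish, since $f^{(j)}(t)\,t^j(1-t)^j$ grows at most like a power of a logarithm.

\step2{Proof of i)}
We have $N\rho_n=|\E x^\up|^2<\E|x|^2=N$ for $x$ standard Gaussian in $V$. Since $\ell_1=\frac{n-1}{n+1}$ and $1-\ell_3/\ell_1=\frac{10n}{(n+2)(n+3)}$, Step 1 gives
$$\frac3\pi\leq\Big(1-\frac1{n^2}\Big)\beta_n\leq1-\Big(1-\frac3\pi\Big)\frac{10n}{(n+2)(n+3)}.$$
The first inequality is the announced lower bound on $\rho_n$. It gives $\beta_n>1$ for $n\leq4$, as $3/\pi>15/16$. The second one gives $\beta_n<1$ as soon as $10(1-3/\pi)n^3>(n+2)(n+3)$. For $n=5$ this holds because $1-3/\pi>0.045$ and $0.45\cdot125>56$, and it then holds for all larger $n$. By \eqref{eq:psi2}, $\eta_n-1$ has the sign of $\beta_n-1$.

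\step3{Proof of ii)}
The bias-variance decomposition reads
$$n\,\E\W_2^2(\hat\gamma_n,\mathcal{N}(0,1))=n-|m|^2+n\sum_j\int_{(j-1)/n}^{j/n}(m_j-\Phi^{-1}(t))^2\dd t.$$
Jensen's inequality for the convex function $1/\Phi$, together with symmetry, gives $\frac{j-1}n\leq\Phi(m_j)\leq\frac jn$. For $1<j<n$, the oscillation of $\Phi^{-1}$ on the $j$-th interval is $O(1/\min(j,n+1-j))$. The two extreme intervals contribute $O(1)$, as $m_n\leq\sqrt{2\log n}$. The last term is thus $O(1)$, and \eqref{eq:bf} yields $n-|m|^2\sim\log\log n$. We conclude with \eqref{eq:etan}.

\step4{Proof of iii)}
We have $c_1c_1'=-c_1^2/2$, while the other terms $c_kc_k'$ are non-negative and sum to $c_1^2/2$. Hence $\vartheta_n\geq-\ell_1c_1^2/2\geq-N\rho_n/(2n)$, and
$$\vartheta_n\leq-(\ell_1-\ell_3)\frac{c_1^2}2=-\frac N{n^2}\cdot\frac{15n^3}{\pi(n+1)(n+2)(n+3)}.$$
The last fraction increases with $n$, and equals $27/(8\pi)>1$ for $n=3$.\qed

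\subsection{Proof of Proposition~\ref{prop:barrier}}\label{app:barrier}

Constants are absolute in this proof. The function $\Theta(r):=A'(r)/r=\sum_{k\geq2}kA_kr^{k-2}$ is convex and non-decreasing, with $\Theta(0)=\beta_n-\rho=\rho/N$ and $\Theta(1)=1$. Let
$$D(r):=\beta(r)-A(r)=(1-r^2)\Theta(r),\qquad\chi(r):=\frac{D(r)}{1-A(r)},$$
and write $\psi_r:=\psi(\beta(r),A(r))$. By \eqref{eq:psi2},
$$\frac1{\psi_r}-1=\frac{1-\beta^2}{2\beta D}=\frac{1+\beta}{2\beta}\Big(\frac1\chi-1\Big).$$
Since $A$ is non-decreasing and $\beta\geq\rho\geq1/2$, this has three consequences:
\begin{itemize}
\item[(a)] if $\beta(r)>1$, then $\psi_r>1$;
\item[(b)] if $D(r)\geq D(0)$, then $\psi_r\geq\min(1,\eta_n)$;
\item[(c)] $\psi_r\geq\frac23\min(1,\chi(r))$.
\end{itemize}

\step1{The case $n\leq4$}
We show that $\beta>1$ on $[0,1)$. Bounding $\Theta$ by its chord,
$$1-A(r)=\int_r^1t\,\Theta(t)\dd t\leq\Theta(r)\frac{1-r^2}2+(1-\Theta(r))\frac{(1-r)(2+r)}6.$$
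Thus $\beta(r)>1$ as soon as
\begin{equation}\label{eq:crit1}
\Theta(r)>\frac{2+r}{5+4r},
\end{equation}
and this condition persists when $r$ increases. On the other hand, if $\Theta(r)\geq\Theta_0+\Theta_1r$ on $[0,1]$ with $\Theta_0,\Theta_1\geq0$, then
\begin{equation}\label{eq:crit2}
\beta(r)-1\geq\rho+\Theta_0-1+\Theta_1r-\tfrac12\Theta_0r^2-\tfrac23\Theta_1r^3,
\end{equation}
and the right side is concave. We use the lower bound on $\rho$ from Lemma~\ref{lem:order}.

For $n=2$, $\Theta(0)>0.63$, so \eqref{eq:crit1} always holds. For $n=3$, we have $\rho\geq0.716$, and we take $\Theta_0=0.358$ and $\Theta_1=0$. Then \eqref{eq:crit1} holds at $r=1/2$, and the right side of \eqref{eq:crit2} exceeds $0.02$ on $[0,1/2]$.

For $n=4$, the polynomial $p_3(x)=\sum_ix_i^3$ is harmonic on $V$, so it belongs to the third Wiener chaos, and $\E p_3^2=9$. An integration by parts and the classical second moments of four Gaussian order statistics \cite{david} give
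$$\E[x_{(j)}p_3(x)]=\E\left[x_{(j)}^2-|x|^2/4\right]=\E\xi_{(j)}^2-1=\pm\sqrt3/\pi.$$
Hence $3A_3\geq4/(3\pi^2)>0.135$. We have $\rho\geq0.763$, and we take $\Theta_0=0.254$ and $\Theta_1=0.135$. Then \eqref{eq:crit1} holds at $r=0.7$, where $0.3485>2.7/7.8$. The right side of \eqref{eq:crit2} exceeds $0.01$ at $r=0$ and at $r=0.7$.

\step2{Large $n$, away from $r=1$}
Write $NA'(r)=\sum_{k\geq1}f_kr^k$, so that $f_1=\rho$. Ranks are unchanged by centring, so the function $f$ of \eqref{eq:fix} is the sum over $i,j$ of the Gaussian noise stabilities of the sets $\{\xi\in\R^n:\xi_i\text{ has rank }j\}$. Let $h_k$ be the normalised Hermite polynomials. Keeping only the coefficient of $h_k(\xi_i)$ in the Hermite expansion of each set, we find
$$f_k\geq\frac1n\sum_j\left(\E h_k(\xi_{(j)})\right)^2=1-\frac12\E\left(h_k(\xi_1)-h_k(\xi_1')\right)^2,$$
where $\xi_1'$ is a conditionally independent copy of $\xi_1$ given its rank.

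By Lemma~\ref{lem:order} ii), $\E(\xi_1-\xi_1')^2=2(1-|m|^2/n)\leq Cn^{-1/2}$, and thus $\E(\xi_1-\xi_1')^4\leq Cn^{-1/4}$. We have $h_k'=\sqrt k\,h_{k-1}$ and $|h_k(t)|\leq\E(|t|+|\xi_1|)^k/\sqrt{k!}$. So the maximum of $|h_k'|$ between $\xi_1$ and $\xi_1'$ has $L^4$ norm at most $C^k$, and $f_k\geq1-C^kn^{-1/8}$.

For $n$ large, we therefore have $f_k\geq0.9$ for all $k\leq K:=\lfloor c\log n\rfloor$. If $r^{K-1}\leq0.4$, then
$$ND(r)\geq\rho(1-r^2)+0.9\,r(1+r)(1-r^{K-1})\geq\rho=ND(0),$$
and (b) applies. The remaining values of $r$ satisfy $1-r\leq C/\log n$.

\step3{Large $n$, near $r=1$}
Let $\tau:=\sqrt{(1-r)/(1+r)}\leq C/\sqrt{\log n}$. Up to a common factor, two samples with correlation $r$ are $(p_i-\tau z_i)_i$ and $(p_i+\tau z_i)_i$, with independent standard Gaussians $p_i,z_i$. We condition on $(p_1,z_1)=(p,z)$. Any other point passes from above the first point to below it, or conversely, with probabilities
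$$\pi_\pm=\tau\phi(p)\,\Upsilon(\pm z),\qquad\Upsilon(z):=\int_\R\Phi(z-|y|)\,e^{-p\tau y-\tau^2y^2/2}\dd y.$$
The first point keeps its rank when the two kinds of crossings are equally numerous. The probability of this event is the constant term in $y$ of $(1-\pi_+-\pi_-+\pi_+y+\pi_-/y)^{n-1}$. Hence
$$f(r)=n\,\E(1-S)^{n-1},\qquad S:=(\sqrt{\pi_+}-\sqrt{\pi_-})^2+2\sqrt{\pi_+\pi_-}\,(1-\cos\omega),$$
with $\omega$ uniform on $[-\pi,\pi]$. By positive correlation, $\pi_+\leq(1-a)a'$ and $\pi_-\leq a(1-a')$, where $a,a'$ are the Gaussian quantile levels of the first point in the two samples. Therefore $S\leq(\sqrt{\pi_+}+\sqrt{\pi_-})^2\leq1$.

For $|p|\leq2\sqrt{\log n}$, the product $p\tau$ is bounded, so the increasing function $\Upsilon$ satisfies $\Upsilon\asymp\Upsilon'\asymp1$ on $[-1,1]$. Thus $S\asymp\tau\phi(p)(z^2+\omega^2)$ for $|z|\leq1$, and $S\geq c\tau\phi(p)$ for $|z|>1$. Integrating in $(z,\omega)$ gives
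$$\E[(1-S)^{n-1}\mid p]\asymp\frac1{1+n\tau\phi(p)}.$$
The values $|p|>2\sqrt{\log n}$ contribute $O(1/n)$ to $f(r)$. Consequently,
$$f(r)\asymp\mathcal{J}(\tau):=\int_{|p|\leq2\sqrt{\log n}}\frac{n\phi(p)}{1+n\tau\phi(p)}\dd p.$$
The function $\tau\mathcal{J}(\tau)$ is increasing, so
$$N(1-A(r))\leq\int_r^1f\leq C\int_0^\tau\mathcal{J}(\tau')\tau'\dd\tau'\leq C\tau^2\mathcal{J}(\tau).$$
Moreover $\mathcal{J}(\tau)\geq c\min(n,1/\tau)$ is large, so $ND(r)\geq(1-r^2)(f(r)-1)\geq c\tau^2\mathcal{J}(\tau)$. We conclude that $\chi(r)\geq c$.

\step4{Wrapping up}
Since $\eta_n\to0$, Steps 2 and 3 together with (b) and (c) show that $\psi_r\geq\eta_n$ on $[0,1)$, for all $n$ at least some $n_0$. For $n<n_0$, the bounds $\rho/N\leq\Theta\leq1$ give $\chi\geq2\rho/N\geq1/n_0$. By (c), a small enough $c_0$ covers these finitely many values.\qed

\subsection{Proof of Proposition~\ref{prop:decoupling}}\label{app:decoupling}

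Let $\delta_0:=r^p$, where $p\geq3$ is chosen below. Let $F$ be the empirical distribution function of $u=Yg$. Let $\mathsf{q}$ and $\mathsf{q}^0$ be the empirical quantile functions of $v=Zg$ and $v^0=Eg$. Then $T_a:=(v^u)_a=\mathsf{q}(F(u_a))$. Neither $T_a$ nor $T_a^0$ changes when $Y$ is rescaled, so in Steps 1 to 4 we assume that $\bar q=1$. Steps 2 and 3 adapt Bahadur's representation of sample quantiles \cite{bahadur} to our dependent sample.

\step1{Tails}
We first show that $\P(F(u_a)\leq\pi)\leq C\pi^c$ for all $\pi\in(0,1)$. We may assume that $1/n\leq\pi\leq1/2$. Draw a random set $\mathcal{I}$ of $\lfloor1/(2\pi)\rfloor$ indices other than $a$. Given that $F(u_a)\leq\pi$, we have $\min_{\mathcal{I}}u_i>u_a$ with probability at least $1/2$. The $y_i$ are bounded and uniformly separated. By Sudakov's minoration, $\E\min_{\mathcal{I}}u_i\leq-c\sqrt{\log\#\mathcal{I}}$ for each fixed $\mathcal{I}$. By Gaussian concentration, $\P(\min_{\mathcal{I}}u_i>u_a)\leq(\#\mathcal{I})^{-c}$, which proves the claim.

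If $T_a<-t$, then either $F(u_a)\leq\pi$, or more than $\pi n$ of the $v_i$ are below $-t$. By Markov's inequality,
$$\P(T_a<-t)\leq C\pi^c+\pi^{-1}e^{-t^2/(8\varrho^2)}.$$
We take $\pi=e^{-t^2/(16\varrho^2)}$. Changing $g$ into $-g$ gives the corresponding bounds for the upper tails. Hence $T_a$ and $w_a$ are $K$-sub-Gaussian.

\step2{Decomposition of the rank}
Fix $a\neq a'$. We split $y_i=y_i^\parallel+y_i^\perp$ along the span of $y_a,y_{a'},e_1,\dots,e_k$ and its orthogonal complement, and accordingly $g=g^\parallel+g^\perp$ and $u_i=u_i^\parallel+u_i^\perp$. Let $\Omega:=1+|g^\parallel|$, and let $\av$ denote the average over $i\notin\{a,a'\}$. For such indices $i\neq i'$, the hypothesis on $X$ gives
$$|y_i^\parallel|\leq Cr,\qquad\sigma_i^2:=|y_i^\perp|^2=1+O(r),\qquad|\langle y_i^\perp,y_{i'}^\perp\rangle|\leq Cr.$$
The centring of $Y$ and the normalisation $\bar q=1$ give
\begin{equation}\label{eq:cancel}
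\av y_i^\perp=0,\qquad|\av y_i^\parallel|\leq C/n,\qquad\av\sigma_i^2=1+O(r^2).
\end{equation}
For $1\leq j<k$, let $t_j:=\Phi^{-1}(j/k)$, and write $F(u_a)-j/k=U_j+D_j+R_j$, where
$$U_j:=\Phi(u_a)-j/k,\qquad D_j:=\av\one\{u_i^\perp\leq t_j\}-j/k.$$
The vector $D=(D_j)_j$ is independent of $g^\parallel$, hence of $(u_a,u_{a'},v^0)$. We claim that
\begin{equation}\label{eq:moments}
|\E D_j|+\E D_j^2\leq Cr^2,\qquad\E[R_j^2\mid g^\parallel]\leq Cr^2\left(|U_j|+r\Omega^4\right).
\end{equation}
Note that
$$R_j=\av\left(\one\{u_i^\perp\leq u_a-u_i^\parallel\}-\one\{u_i^\perp\leq t_j\}\right)-U_j+O(1/n).$$
For the means, we expand $\Phi((t-y)/\sigma)$ to second order in $(y,\sigma^2-1)$, uniformly in $t$. By \eqref{eq:cancel}, the first-order terms average out. Hence $\E D_j=O(r^2)$ and $\E[R_j\mid g^\parallel]=O(r^2\Omega^2)$.

For the variances, consider functions $|f_i|\leq1$, and let $\hat f_i:=\E[f_i(u_i^\perp)u_i^\perp]/\sigma_i^2$. Separating the first Hermite coefficient in each covariance gives
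$$\Var\left(\av f_i(u_i^\perp)\right)\leq|\av\hat f_iy_i^\perp|^2+Cr^2\max_i\Var f_i(u_i^\perp)+C/n.$$
For the functions which define $R_j$, with $g^\parallel$ fixed, we have $\Var f_i(u_i^\perp)\leq|U_j|+Cr\Omega$ and $\hat f_i=\phi(t_j)-\phi(u_a)+O(r\Omega)$. Since $\av y_i^\perp=0$, we may subtract the common value from the $\hat f_i$, so the first term is at most $Cr^2\Omega^2(r+1/n)$. For $D_j$, we have $\hat f_i=-\phi(t_j)+O(r)$, and the same bound gives $\Var D_j\leq Cr^2$. As $1/n\leq r^3$, this proves \eqref{eq:moments}.

\step3{The remainder rarely matters}
Let $\mathcal{B}_j:=\{|U_j+D_j|\leq|R_j|+\delta_0\}$. We show that $\P(\mathcal{B}_j)\leq Cr^{6/5}$. We may discard the event $\{\Omega^4>r^{-1/5}\}$, whose probability is much smaller. Recall that $U_j$ is independent of $D_j$, and has a bounded density near $0$. What remains of $\mathcal{B}_j$ is covered by three events, which we bound using \eqref{eq:moments}.
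\begin{itemize}
\item The event $\{|U_j|\leq r^{4/5},\ |U_j+D_j|\leq2r^{6/5}\}$ has probability at most $Cr^{6/5}$, by independence.
\item The event $\{|U_j|\leq r^{4/5},\ |R_j|>r^{6/5}\}$ contributes at most $Cr^{4/5}\cdot r^{14/5}/r^{12/5}=Cr^{6/5}$, by Chebyshev's inequality.
\item The event $\{|U_j|>r^{4/5},\ |D_j|+|R_j|\geq|U_j|/2\}$ contributes at most
$$Cr^2\,\E\left[U_j^{-2}\one_{|U_j|>r^{4/5}}\right]\leq Cr^{6/5}.$$
\end{itemize}

\step4{Replacing the quantiles}
Let $\mathcal{B}$ be the union of the $\mathcal{B}_j$ and of the event that $F(u_a)$ is within $\delta_0$ of $\{0,1\}$. By Steps 1 and 3, $\P(\mathcal{B})\leq Cr^{6/5}$ if $p$ is large enough. Outside $\mathcal{B}$, each $F(u_a)-j/k$ has the sign of $U_j+D_j$, so that
$$\mathsf{q}^0(F(u_a))=T_a^D:=v^0_{(1)}+\sum_{j=1}^{k-1}\left(v^0_{(j+1)}-v^0_{(j)}\right)\one\{\Phi(u_a)>j/k-D_j\}.$$
Furthermore, outside $\mathcal{B}$ the function $\mathsf{q}^0$ is constant within distance $\delta_0$ of $F(u_a)$. Since $\mathsf{q}$ is monotone,
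$$\E\left[(T_a-T_a^D)^2\one_{\mathcal{B}^c}\right]\leq\frac1{\delta_0}\E\|\mathsf{q}-\mathsf{q}^0\|_{L^2(0,1)}^2\leq\frac{\W_2^2(\gamma_Z,\gamma_E)}{\delta_0}\leq\delta_0.$$
The same holds for $a'$, with the same vector $D$.

\step5{Wrapping up}
All the variables involved are sub-Gaussian. By H\"older's inequality, replacing $(T_a,T_{a'})$ by $(T_a^D,T_{a'}^D)$ changes $\E w_a^2$, $\E[w_aw_{a'}]$ and $\E[w_av^0]$ by at most
$$C\sqrt{\delta_0}+C(r^{6/5})^{11/12}\leq Cr^{11/10}.$$
By independence, each new expectation has the form $\E\,\varphi(D)$, where $\varphi$ is obtained by integrating over $(u_a,u_{a'},v^0)$. The value $\varphi(0)$ is the corresponding entry of $G^0(Y)$. The function $\varphi$ is bounded. Near $0$ it has uniformly bounded first and second derivatives, since $D$ only moves the limits of integration of a uniformly non-degenerate Gaussian integral. By \eqref{eq:moments},
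$$|\E\varphi(D)-\varphi(0)|\leq C\left(|\E D|+\E|D|^2\right)\leq Cr^2,$$
which completes the proof.\qed

\end{document}
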